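\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{Optimal storage capacity of bumps in an extremely diluted\\ binary attractor network with unbiased patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much storage capacity a binary Hebb network must give up in order to retrieve a pattern as a local bump. We treat unbiased patterns, extreme asymmetric dilution and parallel dynamics at zero temperature. The size tends to infinity before the time, and the cue has non-negative local overlap with one pattern. With a constant threshold, the best capacity over all connected topologies of constant mean in-degree is $2/(\pi e)$, against $2/\pi$ for uniform retrieval. With a threshold of period $k$ it is exactly $2\rho_k/\pi$, where $k\ln(1/\rho_k)=1+\rho_k+\dots+\rho_k^{k-1}$. The loss therefore vanishes like $k^{-1/2}$. For arbitrary threshold sequences we find the exact amplitude needed to hold a bump at each load between $2/(\pi e)$ and $2/\pi$. Attracting bumps in modular networks show that both bounds are sharp. On a ring with short-range connections, fixing the activity once per period keeps every bell-shaped cue non-uniform up to the same loads $2\rho_k/\pi$.
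\end{abstract}

\maketitle

\section{Introduction}

An associative network whose connections depend on distance can retrieve a pattern in one region and ignore it elsewhere. Such bumps, or spatially asymmetric states, were found by Roudi and Treves for threshold-linear and saturating units \cite{RT1,RT2} and by Koroutchev and Korutcheva for binary units \cite{KK0,KK}.

In these studies localization costs capacity. Ref.~\cite{RT2} finds a loss by a factor of two to three for threshold-linear units. In Ref.~\cite{KK} the bump is induced by a uniform threshold $R$, and a replica calculation truncated to two modes gives a loss of about two at pattern bias $0.4$. A specially designed network was later proposed to reduce the loss \cite{KK2}. These results concern particular networks. To our knowledge, it has not been determined how large a loss is unavoidable.

Time-dependent thresholds have been used to drive transitions between memories \cite{HU} and to improve the uniform retrieval of sparse patterns \cite{DB}. In the model below they cannot raise the uniform capacity. We show that they can remove the whole loss caused by localization.

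We place $N$ neurons $S_i=\pm1$ on a ring of length one, neuron $i$ in the cell $I_i=[(i-1)/N,i/N)$. A {\em topology} is a bounded measurable kernel $K(x,y)\ge0$ with $\int K(x,y)\,dy=1$ for all $x$. We require it to be connected, meaning that some iterate of $K$ is bounded below by a positive constant. The links $c_{ij}\in\{0,1\}$ are independent for all ordered pairs $i\ne j$, with
\[
P(c_{ij}=1)=dN\int_{I_i}\int_{I_j}K(x,y)\,dy\,dx ,\qquad c_{ii}=0.
\]
The $p$ patterns have independent entries $\eta_i^\mu=\pm1$ of mean $a$, and $\xi_i^\mu=\eta_i^\mu-a$. The dynamics is
\begin{equation}\label{dyn}
S_i(t+1)={\rm sign}\Big(\frac{1}{d(1-a^2)}\sum_j\sum_{\mu=1}^p c_{ij}\xi_i^\mu\xi_j^\mu S_j(t)-R_t\Big).
\end{equation}
We take $N,d\to\infty$ with $d=N^{o(1)}$ and $p/d\to\alpha>0$, and only afterwards $t\to\infty$. This is the extremely diluted limit of Derrida, Gardner and Zippelius \cite{DGZ}, whose uniform capacity is $2/\pi$. The neurons and the learning rule are those of Ref.~\cite{KK}. The theory there assumes symmetric links, although the simulations showed no effect of the symmetry at low connectivity. Our theorems concern the asymmetric network with $a=0$.

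Let $\rho_k\in(0,1)$ and $\alpha_k$ be defined by
\begin{equation}\label{alphak}
k\ln\frac1{\rho_k}=1+\rho_k+\dots+\rho_k^{k-1},\qquad \alpha_k=\frac2\pi\rho_k .
\end{equation}
The root is unique, since the left side decreases and the right side does not. Consider cues with non-negative local overlap with a single pattern. We prove that for $\alpha\ge\alpha_k$ no topology and no threshold of period $k$ can keep such a cue localized. For $\alpha<\alpha_k$, one inhibitory pulse per period gives attracting bumps in a modular network. We prove a second sharp bound on the amplitude of $R_t$, which allows any time dependence and hence any feedback rule.

For $\alpha<\alpha_k$ we also construct bumps on the translation-invariant ring, within the class of bell-shaped cues of one pattern. For short range and long period, their height before each pulse approaches the overlap of unconstrained retrieval.

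The number $\alpha_1=2/(\pi e)$ is known in another context. It marks the zero-temperature tricritical point of the mean-field Ising model in a double Gaussian random field \cite{CN} (see also \cite{Ah}). The contribution here is the bound for all topologies, the values for $k\ge2$, the bound for aperiodic thresholds, and the matching constructions.

Section {\em Analytical analysis} derives the recursion for the overlap and proves the two bounds. Section {\em Constructions} shows that they are sharp. Section {\em Discussion} gives numerical values and explains the role of the assumptions.

\section{Analytical analysis}

Fix $q$ and write $\boldsymbol\xi_i=(\xi_i^1,\dots,\xi_i^q)$. Let $S_i(0)$ depend only on $\boldsymbol\xi_i$ and on independent randomness at site $i$. Assume that the step function equal to $\langle\boldsymbol\xi_iS_i(0)\rangle/(1-a^2)$ on $I_i$ converges in $L^1$ to a profile ${\bf u}_0$, the {\em cue}. For example, presenting one pattern on an arc and silence elsewhere gives the indicator of the arc. We write $\Phi$ for the standard normal distribution function and $Ku(x)=\int K(x,y)u(y)\,dy$. The first statement is the argument of Ref.~\cite{DGZ} with positions added.

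\medskip\noindent{\bf Proposition.} {\em For deterministic thresholds, every fixed $t$ and every arc $I$, the overlap $[N(1-a^2)]^{-1}\sum_{i/N\in I}\boldsymbol\xi_iS_i(t)$ converges in probability to $\int_I{\bf u}_t$, where
\begin{equation}\label{vec}
{\bf u}_{t+1}=\frac{2}{1-a^2}\Big\langle\boldsymbol\xi\,\Phi\Big(\frac{\boldsymbol\xi\cdot K{\bf u}_t-R_t}{\sqrt\alpha}\Big)\Big\rangle_{\boldsymbol\xi}.
\end{equation}
The fraction of active neurons at time $t+1$ converges to $\int\langle\Phi(\cdot)\rangle_{\boldsymbol\xi}\,dx$, with the same argument of $\Phi$.}

\medskip\noindent{\em Proof.} The state $S_i(t)$ depends on $t$ generations of ancestors, whose expected number is $N^{o(1)}$. Each link has probability at most $N^{-1+o(1)}$. With probability $1-o(1)$, the ancestors of two given neurons can therefore be coupled to two independent branching trees, with fresh links and pattern entries at every vertex. The variances of the averages tend to zero, and it suffices to compute expectations on the tree.

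Put $W_j=p^{-1/2}\sum_{\mu>q}\xi_j^\mu$. We show by induction that the expected overlap profile tends to ${\bf u}_t$ in $L^1$ and that $\max_j|\langle W_jS_j(t)\rangle|\to0$. Both hold at $t=0$.

Given all pattern entries at $i$, the double sum in Eq.~(\ref{dyn}), with its prefactor, is a sum over $j$ of independent terms. The patterns $\mu>q$ are exchangeable, so its mean is $\boldsymbol\xi_i\cdot\bar{\bf m}_i+o(1)(1+|W_i|)$, where $\bar{\bf m}_i$ is the average of $K{\bf u}_t$ over $I_i$. Since $S_j^2=1$, the second moments add up to $(1+o(1))\sum_\mu(\xi_i^\mu)^2/[d(1-a^2)]$, which tends to $\alpha$ in probability. The squared means are smaller by a factor $\max_jP(c_{ij}=1)\to0$. The fourth moments add up to $O(dp^2/d^4)\to0$.

By the Berry--Esseen bound, the conditional probability of $S_i(t+1)=1$ is $\Phi((\boldsymbol\xi_i\cdot\bar{\bf m}_i-R_t)/\sqrt\alpha)+o(1)$ in $L^2$, uniformly in $i$. Averaging against $\boldsymbol\xi_i$, $W_i$ and $1$ closes the induction and gives the activity. $\square$

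\medskip
All further statements concern the recursion (\ref{vec}). Unless stated otherwise, $a=0$, $q=1$ and $0\le u_0\le1$. The sign condition excludes walls between a pattern and its negative. We say that a cue {\em flattens} if $\sup u_t-\inf u_t\to0$. In the variables
\[
\rho=\pi\alpha/2,\qquad \ell=\ln(1/\rho),\qquad v_t=u_t/\sqrt\alpha,\qquad r_t=R_t/\sqrt\alpha ,
\]
the recursion becomes $v_{t+1}=g_{r_t}(Kv_t)$, with
\begin{equation}\label{g}
g_r(s)=\frac{\Phi(s-r)-\Phi(-s-r)}{\sqrt\alpha}
=\sqrt{\gamma_r}\int_0^s\cosh(ry)\,e^{-y^2/2}dy,\qquad \gamma_r=e^{\ell-r^2}.
\end{equation}
For $s>0$ this function increases with $s$ and decreases strictly with $|r|$. Also $g_r'\le\rho^{-1/2}$, and $g_r(s)/s$ is positive and jointly continuous, including at $s=0$.

The function $g_0$ is strictly concave on $s\ge0$. If $\alpha\ge2/\pi$, then $g_r(s)\le g_0(s)<s$ for $s>0$, and every cue tends to zero. From now on $\rho<1$. Then $g_0$ has one positive fixed point $s_*$. The overlap of unconstrained retrieval is $u_*=\sqrt\alpha\,s_*$, and no choice of thresholds gives a larger local overlap at long times.

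We will use two elementary facts. First,
\begin{equation}\label{comp}
g_{r_t}(\inf v_t)\le v_{t+1}\le g_{r_t}(\sup v_t).
\end{equation}
Second, if $\int v_0>0$, then $\inf v_t>0$ for all large $t$. Indeed, $v_t$ is at least a positive multiple of $K^tv_0$, and $K$ is connected. A cue with $\int v_0=0$ vanishes after one step and can be ignored.

The maps $g_r$ with $r^2>1$ are neither convex nor concave, so their compositions are hard to analyze directly. In the variable $z=1/s^2$, the noise-to-signal ratio, they all become convex. This property plays the part that a negative Schwarzian derivative plays for interval maps \cite{Singer}.

\medskip\noindent{\bf Lemma 1.} {\em For every $r$, the map $\zeta_r(z)=g_r(z^{-1/2})^{-2}$ is increasing and strictly convex on $(0,\infty)$, and
\begin{equation}\label{asym}
\gamma_r\zeta_r'(z)<1,\qquad \gamma_r\zeta_r(z)>z-\frac{r^2-1}{3}.
\end{equation}
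The two sides of the last inequality differ by $O(1/z)$ as $z\to\infty$.}

\medskip\noindent{\em Proof.} Fix $s>0$. Put $L=\ln g_r'$, $E_r(s)=sg_r'(s)/g_r(s)$ and $w=sL'(s)=rs\tanh(rs)-s^2$. We claim that
\begin{equation}\label{el}
E_r(s)>1+w/3 .
\end{equation}
The function $L'(y)/y=r\tanh(ry)/y-1$ is non-increasing for $y>0$. Hence $L(s)-L(\tau s)\ge w(1-\tau^2)/2$ for $0\le\tau\le1$, and
\[
\frac1{E_r(s)}=\int_0^1e^{L(\tau s)-L(s)}d\tau\le J\equiv\int_0^1e^{-w(1-\tau^2)/2}d\tau .
\]
Differentiating $\tau e^{-w(1-\tau^2)/2}$ gives
\[
1=\int_0^1(1+w\tau^2)\,e^{-w(1-\tau^2)/2}d\tau\ge(1+w/3)J .
\]
The last step is Chebyshev's integral inequality, as the two factors are monotone in the same direction. The first estimate is strict if $r\ne0$. The second is strict if $r=0$, since then $w\ne0$. This proves (\ref{el}).

At $z=s^{-2}$ we have $\zeta_r'(z)=s^3g_r'(s)/g_r(s)^3>0$. The derivative of its logarithm with respect to $\ln s$ is $3+w-3E_r(s)<0$, so $\zeta_r'$ increases strictly with $z$. Finally, $g_r(s)=\sqrt{\gamma_r}\,s\,[1+(r^2-1)s^2/6+O(s^4)]$ shows that $\gamma_r\zeta_r(z)-z+(r^2-1)/3=O(1/z)$. A strictly convex function that vanishes at infinity is positive and has negative derivative. This is (\ref{asym}). $\square$

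\medskip
For a {\em schedule} $(r_0,\dots,r_{k-1})$, repeated periodically, define
\[
G=g_{r_{k-1}}\circ\dots\circ g_{r_0},\qquad Z=\zeta_{r_{k-1}}\circ\dots\circ\zeta_{r_0},\qquad
P_t=\prod_{j<t}\gamma_{r_j},\qquad b=\sum_{t=0}^{k-1}(r_t^2-1)P_t .
\]
Then $G'(0)^2=P_k$. By Lemma 1, $Z$ is increasing and strictly convex, with $Z(0+)>0$ and
\begin{equation}\label{Z}
P_kZ'(z)<1,\qquad 0<P_kZ(z)-z+b/3\to0\quad(z\to\infty).
\end{equation}
In particular $G$ has at most two positive fixed points. The multipliers $G'$ and $Z'$ agree at corresponding fixed points. If there are two, one multiplier is below $1$ and the other above $1$.

\medskip\noindent{\bf Lemma 2.} {\em If $\alpha\ge\alpha_k$, every schedule with $P_k=1$ has $b\le0$. If $\alpha<\alpha_k$, the single pulse $(\sqrt{k\ell},0,\dots,0)$ has $P_k=1$ and $b>0$.}

\medskip\noindent{\em Proof.} The single pulse has $P_0=1$ and $P_t=\rho^{k-t}$ for $1\le t\le k$. Hence $b=k\ell-\sum_{j=0}^{k-1}\rho^j$, which is positive exactly when $\alpha<\alpha_k$.

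For any schedule with $P_k=1$, read the indices modulo $k$. Since $r_t^2=\ell+\ln(P_t/P_{t+1})$,
\[
b=\sum_tP_t\Big(\ell-1+\ln\frac{P_t}{P_{t+1}}\Big).
\]
This is a convex function of the positive vector $(P_t)$, homogeneous of degree one, and therefore subadditive. The conditions $r_t^2\ge0$ say that $\delta_t\equiv P_t-\rho P_{t+1}\ge0$, and
\[
P_t=(1-\rho^k)^{-1}\sum_{j=0}^{k-1}\rho^j\delta_{t+j}.
\]
Thus $(P_t)$ is a non-negative combination of the cyclic shifts of the single-pulse vector. If $b\le0$ for that vector, then $b\le0$ for $(P_t)$. $\square$

\medskip\noindent{\bf Theorem 1.} {\em Let $a=0$ and $\alpha\ge\alpha_k$. Suppose that $R_t$ has period $k$, or differs from a sequence of period $k$ by $o(1)$. Then, in every topology, every non-negative single-pattern cue flattens.}

\medskip\noindent{\em Proof.} Let $G$ belong to the limiting schedule. Put $\overline s=\limsup_n\sup v_{nk}$ and $\underline s=\liminf_n\inf v_{nk}$. By (\ref{comp}), $\overline s\le G(\overline s)$ and $\underline s\ge G(\underline s)$.

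Suppose that $P_k\le1$. Multiply the limiting thresholds by a common factor in $(0,1]$ so that $P_k=1$. This can only increase $G$. For the new schedule, Lemma 2 and (\ref{Z}) give $Z(z)>z$ for all $z$. Hence $G(s)<s$ for all $s>0$, for both schedules, and $\overline s=0$.

Suppose that $P_k>1$. Then $Z'<1/P_k<1$, so $G$ has exactly one positive fixed point $\hat s$, with $G(s)>s$ below it and $G(s)<s$ above it. As $G'(0)>1$, the maps of all sufficiently late periods lie above the identity on a common interval $(0,\delta]$. Since $\inf v_t>0$ for large $t$, this gives $\underline s>0$. Therefore $\underline s\ge\hat s\ge\overline s$.

In both cases the profiles $v_{nk}$ flatten. The bound on $g_r'$ extends this to intermediate times. $\square$

\medskip
We now drop periodicity. Let $Y=Y(\alpha)>0$ be the unique solution of
\begin{equation}\label{Y}
\frac{1-e^{-Y}}{Y}=1-\frac{\pi\alpha}{2}.
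\end{equation}
For $\alpha\ge\alpha_1$ we have $Y\ge1\ge\ell$.

\medskip\noindent{\bf Theorem 2.} {\em Let $a=0$ and $\alpha_1\le\alpha<2/\pi$. Let $R_t$ be any sequence with $R_t^2\le\alpha Y$ for all large $t$. Then, in every topology, every non-negative single-pattern cue flattens.}

\medskip\noindent{\em Proof.} Put
\[
c=\frac{\rho}{3(1-\rho)},\qquad \psi(y)=\frac{1-e^{-y}}{1-\rho}-y .
\]
Then $\psi(0)=0$, $\psi\ge0$ on $[0,Y]$, and $\psi<0$ on $(Y,\infty)$. Substitution gives
\begin{equation}\label{psi}
\psi(r^2)=1-r^2+3c(1-\gamma_r).
\end{equation}
Together with (\ref{asym}) this yields
\begin{equation}\label{lyap}
\gamma_r\,[\zeta_r(z)-c]>z-c\qquad\mbox{for }r^2\le Y.
\end{equation}

Start at a time when $\inf v_t>0$ and after which $r_t^2\le Y$. Let $z_t\le\tilde z_t$ be the orbits of $(\sup v_t)^{-2}$ and $(\inf v_t)^{-2}$, from that time on, under the maps $\zeta_{r_t}$. By (\ref{comp}), $z_t\le v_t^{-2}\le\tilde z_t$ at all later times.

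Since $\zeta_r\ge\zeta_0$, we have $\liminf z_t\ge s_*^{-2}$. Applying (\ref{lyap}) with $r=0$ at the fixed point $s_*^{-2}$, and using $\gamma_0>1$, gives $s_*^{-2}>c$. So $z_t>c$ for large $t$, and we may define
\[
Q_t=\frac{\tilde z_t-z_t}{z_t-c}.
\]
Convexity bounds the numerator at time $t+1$ from above, and (\ref{lyap}) bounds the denominator from below. We obtain
\[
Q_{t+1}\le\gamma_{r_t}\zeta_{r_t}'(\tilde z_t)\,Q_t\le Q_t,\qquad \tilde z_t\le(1+Q_t)z_t .
\]
If $z_t\to\infty$, the profile tends to zero. Otherwise there is an $M$ with $\tilde z_t\le M$ infinitely often. At each such time $Q_t$ is multiplied by at most $\max_{r^2\le Y}\gamma_r\zeta_r'(M)<1$. Hence $Q_t\to0$ and $\tilde z_t/z_t\to1$. $\square$

\section{Constructions}

We first consider a modular topology. Cut the ring into at least two equal arcs, the modules. Let $K=(1-\omega)K_0+\omega$, where $K_0$ averages over the module containing $x$ and $\omega>0$ is the rate of long-range links. Let $B$ be any non-empty proper union of modules.

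We say that a schedule {\em holds an attracting bump} if the following is true for all small $\omega$. There is a non-negative periodic solution which, as $\omega\to0$, tends to a positive multiple of the indicator of $B$. This solution attracts all uniformly close cues, including those with small overlaps with any fixed number of other patterns.

\medskip\noindent{\bf Theorem 3.} {\em Let $a=0$.

(i) If $\alpha<\alpha_k$, a schedule of period $k$ with one non-zero entry holds an attracting bump.

(ii) If $\alpha_1\le\alpha<2/\pi$ and $Y'>Y(\alpha)$, a periodic schedule with $R_t^2\le\alpha Y'$ holds an attracting bump.}

\medskip\noindent{\em Proof.} We begin with a schedule that has $P_k=1$ and $b>0$. In case (i), Lemma 2 supplies it. In case (ii), choose positive integers $j,k$ with $y=k\ell/j\in(Y,Y')$. Then $j<k$, because $Y\ge\ell$. Take $j$ entries equal to $\sqrt y$ and $k-j$ entries equal to zero. Then $P_k=1$. Multiplying (\ref{psi}) by $P_t$ and summing gives $b=-\sum_t\psi(r_t^2)P_t>0$.

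By (\ref{Z}), $Z(z)<z$ at some point. Raise the non-zero thresholds slightly. This inequality survives, and now $P_k<1$. The strictly convex function $Z(z)-z$ is positive near $0$ and near $\infty$, so it has exactly two zeros. Hence $G$ has fixed points $0<s_u<s_+$ with
\begin{equation}\label{bist}
G'(0)<1,\qquad G'(s_u)>1,\qquad G'(s_+)<1 .
\end{equation}

The rest is the usual continuation from uncoupled bistable units \cite{MS}. For $q$ patterns and $a=0$, Eq.~(\ref{vec}) reads ${\bf v}_{t+1}=\langle\boldsymbol\xi\,g_{r_t}(\boldsymbol\xi\cdot K{\bf v}_t)\rangle$. Since $g_r'$ is even, its derivative at $(v,0,\dots,0)$ acts on each component as $g_{r_t}'(Kv)K$.

At $\omega=0$ the profile $(s_+1_B,0,\dots,0)$ is fixed by the period map. The derivative of that map there has norm $\max\{G'(0),G'(s_+)\}<1$ in the supremum norm. By continuity, for small $\omega$ the period map is a contraction of a fixed small ball around this profile. Its fixed point tends to the centre as $\omega\to0$. It is a non-negative single-pattern profile, because such profiles form a closed invariant set containing the centre. $\square$

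\medskip
We turn to translation-invariant topologies. Call a function {\em bell-shaped} if it is even and non-increasing on $[0,1/2]$. Let $K(x,y)=\kappa(x-y)$, where $\kappa$ is a bounded bell-shaped probability density. This includes the Gaussian and small-world topologies of Ref.~\cite{KK}. As in that paper, we use
\[
\mu_1=\int\kappa(x)\cos2\pi x\,dx,\qquad m_1(v)=\int v(x)\cos2\pi x\,dx .
\]
For bell-shaped $v$ we have $m_1(v)\ge0$, with equality only if $v$ is constant almost everywhere.

The activity constraint will be imposed only once per period. We set $r_t=0$ unless $k$ divides $t$. When it does, we choose $r_t$ so that a fraction $f\in(0,1/2)$ of the neurons fires:
\begin{equation}\label{clamp}
\int A(Kv_t(x),r_t)\,dx=f,\qquad A(s,r)=\frac{\Phi(s-r)+\Phi(-s-r)}{2}.
\end{equation}
As $r$ runs over $[0,\infty)$, $A(s,r)$ decreases strictly from $1/2$ to $0$. Thus $r_t$ is positive, bounded and continuous as a function of $v_t$.

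\medskip\noindent{\bf Theorem 4.} {\em Let $a=0$ and $\alpha<\alpha_k$. There are $f\in(0,1/2)$ and $\bar\mu\in(0,1)$ such that rule (\ref{clamp}) has the following properties for bell-shaped kernels with $\mu_1>\bar\mu$.

(i) There is $\varepsilon>0$, depending on the kernel, such that $\liminf_t m_1(u_t)\ge\varepsilon$ for every non-negative bell-shaped single-pattern cue with $m_1(u_0)>0$.

(ii) There is a non-constant, non-negative, bell-shaped solution of period $k$.

(iii) Take kernels that decrease strictly on $[0,1/2]$, with $\mu_1\to1$, and for each a solution as in (ii). Along a subsequence, the profiles at the times divisible by $k$ converge in $L^1$ to $\bar u\,1_{\{|x|<x_0\}}$, with $\bar u>0$ and $0<x_0<1/2$.

(iv) At fixed $\alpha<2/\pi$, all such heights $\bar u$ tend to $u_*$ as $k\to\infty$.}

\medskip\noindent{\em Proof.} Write $G_r$ for the period map of the schedule $(r,0,\dots,0)$. Choose $\bar r$ for which (\ref{bist}) holds, and set $f=A(s_u,\bar r)$. The constraint will stabilize the uniform mode at $s_u$ and leave the first Fourier mode unstable. This mechanism was pointed out for static constraints in Ref.~\cite{RT1}.

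{\em Uniform profiles.} Let $h(s)$ be the image of the constant $s$ under the constrained step, and put $\beta=\sqrt\alpha\,h(s)/2$. Then $\Phi(\pm s-r)=f\pm\beta$, so
\[
2s=\Phi^{-1}(f+\beta)-\Phi^{-1}(f-\beta).
\]
The second derivative of $\Phi^{-1}$ at $\Phi(y)$ is $2\pi ye^{y^2}$, which increases strictly. Hence $s$ is increasing and strictly convex in $\beta\geq0$, and $h$ is increasing and strictly concave. So is the constrained period map $F=g_0^{\circ(k-1)}\circ h$.

The map $F$ fixes $0$ and $s_u$. It follows that $s_u$ attracts every positive constant and that $F'(0)>1$. Moreover $F'(0)=G_{r_f}'(0)$, where $\Phi(-r_f)=f$. We choose $\bar\mu$ so that
\begin{equation}\label{mu}
\bar\mu^k\,G_{r_f}'(0)>1,\qquad \bar\mu^k\,G_{\bar r}'(s_u)>1 .
\end{equation}

{\em Growth of the first mode.} Let ${\cal C}$ be the set of continuous bell-shaped profiles with values in $[0,\alpha^{-1/2}]$. It is closed and convex in the supremum norm. The kernel $\kappa$ is a mixture of indicators of centred arcs, and for $v\in{\cal C}$
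\[
\frac{d}{dx}\int_{x-y}^{x+y}v=v(x+y)-v(x-y)\le0\qquad(0\le x,y\le1/2).
\]
So $K$ preserves ${\cal C}$. It also maps bounded sets to equicontinuous sets. The constrained period map $T$ is therefore a continuous compact map of ${\cal C}$ into itself. A discontinuous bell-shaped cue enters ${\cal C}$ after one step, and $m_1$ stays positive.

Let $\lambda=\min_xg_r'(Kv(x))$. Then $g_r(Kv)-\lambda Kv$ is bell-shaped, whence
\begin{equation}\label{step}
m_1(g_r(Kv))\ge\lambda\mu_1m_1(v).
\end{equation}
Multiplying over a period gives $m_1(Tv)\ge\Lambda(v)m_1(v)$, with $\Lambda$ continuous and bounded below by some $\Lambda_0\in(0,1)$. By (\ref{mu}), $\Lambda(0)>1$ and $\Lambda(s_u)>1$.

{\em Proof of (i).} We use $m_1$ as an average Lyapunov function \cite{Hutson}. Let ${\cal K}$ be the closure of $T({\cal C})$, a compact invariant set. The orbit of a constant $s\in{\cal K}$ stays at $0$ or tends to $s_u$. Hence $\prod_{j<n}\Lambda(T^js)>2$ for some $n$, and the same holds in a neighbourhood of $s$.

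Finitely many such neighbourhoods cover the constants in ${\cal K}$. By compactness they also cover $\{v\in{\cal K}:m_1(v)\le\delta\}$ for some $\delta>0$. Thus, whenever $0<m_1\le\delta$, its value doubles within a bounded number $n_0$ of periods. In any one period it is multiplied by at least $\Lambda_0$. So it eventually exceeds $\delta$, and afterwards it stays above $\Lambda_0^{n_0+1}\delta$. Eq.~(\ref{step}) covers the intermediate times.

{\em Proof of (ii).} We use the fixed point index for compact maps of a closed bounded convex set into itself \cite{Amann}. It is additive, and it equals $1$ on the whole set. It is invariant under compact homotopies with no fixed point on the boundary, and it vanishes on sets without fixed points.

Suppose that $0$ and $s_u$ were the only fixed points of $T$. Fix a non-constant $\chi\in{\cal C}$. In a small closed ball around either point, $m_1(Tv)\ge m_1(v)$ and $m_1(\chi)>m_1(v)$. Hence $(1-\tau)T+\tau\chi$ has no fixed point in the ball for $0<\tau\le1$. Both indices are then $0$, although their sum must be $1$. So $T$ has a further fixed point, which cannot be constant.

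{\em Proof of (iii).} By Helly's theorem, along a subsequence the profiles converge in $L^1$ to a bell-shaped $v$, and the pulse thresholds converge to some $r$. Since $\mu_1\to1$, the kernels form an approximate identity. Hence $v=G_r(v)$ almost everywhere and $\int A(v,r)=f$. As $G_r$ has at most three non-negative fixed points, $v$ is a step function.

We claim that every value $s$ taken by $v$ on an interval has $G_r'(s)\le1$. Let $I\subset(0,1/2)$ be a compact interval in the interior of that plateau, and let $s_t$ be the orbit of $s$ under $(r,0,\dots,0)$. The functions $Kv_t$ converge to $s_t$ in $L^1$ on the plateau. Being monotone, they converge uniformly on $I$.

For each kernel the periodic profiles are $C^1$, because $\kappa$ has bounded variation. On $(0,1/2)$ the functions $D_t=-v_t'\ge0$ satisfy
\[
D_{t+1}(x)=g_{r_t}'(Kv_t(x))\int_0^{1/2}[\kappa(x-y)-\kappa(x+y)]\,D_t(y)\,dy .
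\]
The kernel in brackets is symmetric and strictly positive. The solution is periodic and non-constant, so $D_t>0$ on $(0,1/2)$. Let $\theta$ be the largest eigenvalue of this kernel restricted to $L^2(I)$, and let $\phi\ge0$ be its eigenfunction. The Rayleigh quotient of $1_I$ gives $\theta\ge1-o(1)$. Consequently
\[
\int_I\phi D_{t+1}\ge[g_{r_t}'(s_t)-o(1)]\int_I\phi D_t>0 .
\]
Multiplying over a period proves the claim.

At most one positive fixed point of $G_r$ has $G_r'\le1$. So $v$ takes at most two values, zero and one positive value $\bar s$. If $v$ were constant, it would be a fixed point of $F$, with $(v,r)=(0,r_f)$ or $(s_u,\bar r)$. The claim and (\ref{mu}) exclude both. Hence both values occur, and $\bar u=\sqrt\alpha\,\bar s$.

{\em Proof of (iv).} We have just shown that $G_r'(\bar s)\le1$ and $G_r'(0)\le1$. The second inequality means $r^2\ge k\ell$. Let $s_0=\bar s,s_1,\dots,s_k=\bar s$ be the orbit of $\bar s$. Since $g_r<g_0$, we have $s_1<\dots<s_k<s_*$.

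Suppose that $\bar s\le s_*-\delta$. By concavity of $g_0$, for $1\le t<k$,
\[
\frac{s_t}{s_{t+1}}\le\frac{s_*-\delta}{g_0(s_*-\delta)}<1 .
\]
Thus $\sum_{t=1}^{k-1}s_t^2\le2C\bar s^2$, with $C$ independent of $k$. Eq.~(\ref{g}) gives $E_0(s)\ge e^{-s^2/2}$. Eq.~(\ref{el}) gives $E_r(s)\ge1+M_rs^2$ on $(0,s_*]$, where $M_r=[r\tanh(rs_*)/s_*-1]/3$. Therefore
\[
G_r'(\bar s)=E_r(\bar s)\prod_{t=1}^{k-1}E_0(s_t)\ge(1+M_r\bar s^2)\,e^{-C\bar s^2}.
\]
As $k\to\infty$ we have $M_r\to\infty$, and the right side exceeds $1$ for all $\bar s\in(0,s_*]$. This contradiction shows that $\bar s>s_*-\delta$ for large $k$. $\square$

\section{Discussion}

Theorems 1 and 3 identify $\alpha_k$ as the optimal capacity for bumps with thresholds of period $k$. Eq.~(\ref{alphak}) gives the following values.
\begin{center}
\begin{tabular}{c|cccccc}
$k$ & 1 & 2 & 4 & 10 & 100 & $\infty$\\ \hline
$\alpha_k$ & \ 0.234\ & \ 0.304\ & \ 0.374\ & \ 0.454\ & \ 0.575\ & \ 0.637\ \\
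loss factor $1/\rho_k$ & 2.72 & 2.09 & 1.70 & 1.40 & 1.11 & 1
\end{tabular}
\end{center}
At $\rho=\rho_k$ the equation reads $k\ell(1-\rho)=1-e^{-k\ell}$, with $k\ell\ge1$. Hence $k\ell^2\ge1-1/e$, so $k\ell\to\infty$ and $1-\rho_k\sim k^{-1/2}$.

By Theorems 2 and 3, the critical amplitude of the threshold at a load $\alpha\ge\alpha_1$ is $\sqrt{\alpha Y(\alpha)}$. It diverges like $(2/\pi-\alpha)^{-1/2}$. For example, the optimal capacity over all controls with $|R_t|\le1$ is about $0.402$.

Ref.~\cite{KK} attributes the loss to the small number of neurons inside the bump. In the present limit the cause is different, since Theorem 3 allows any union of modules at the same load. A bump needs the retrieving and the non-retrieving states to coexist. Above $\alpha_1$, a constant threshold that suppresses weak overlaps also destroys strong ones. A deep pulse reduces weak overlaps by a larger factor than strong ones, and the free steps then restore the strong ones. The price is that the overlap oscillates. On the ring, its spatial mean just after a pulse is at most $2f$.

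The assumption $a=0$ is needed for the bounds. For $a\ne0$, Eq.~(\ref{vec}) replaces $g_r(s)$ by the increasing function
\[
\tilde g(s)=g_{r+as}(s)=\sqrt{\gamma_r}\,s\,[1-ars+O(s^2)].
\]
Take any $\alpha<2/\pi$, $ar<0$ and $r^2$ slightly above $\ell$. Then $\tilde g(s')<s'$ and $\tilde g(s'')>s''$ for some $0<s'<s''$. For small $\omega$, the modular network preserves the conditions $v\ge s''$ on $B$ and $v\le s'$ off $B$. A constant threshold therefore suffices.

For fixed $\alpha\ge\alpha_1$, however, $\sup u-\inf u$ tends to zero with $a$, uniformly over non-negative stationary states. Indeed, a non-zero stationary state has $\tilde g(s)/s\le1$ at $s=\inf v$ and $\tilde g(s)/s\ge1$ at $s=\sup v$. The second condition keeps $r$ bounded. Along a convergent subsequence with $a\to0$, the two cases in the proof of Theorem 1 force the limits of $\inf v$ and $\sup v$ to agree.

The two constructions differ in stability. The modular bumps attract in all directions of Eq.~(\ref{vec}). On the ring, a small overlap with a second pattern obeys, to first order, the same linear recursion as $v_t'$. For a periodic bump, $v_t'$ is a periodic solution that changes sign, so the Perron--Frobenius eigenvalue of this recursion exceeds one. This instability is present for static bumps as well. Theorem 4 thus depends on the restriction to one pattern and on the order of limits. We do not estimate lifetimes at finite $N$.

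Finally, the factor $e$ is of the size reported in Refs.~\cite{RT2,KK}, but those figures refer to other regimes and we do not derive them. With symmetric or dense connections, feedback loops change the recursion, and the optimal capacity remains open.

\section{Conclusion}

In the extremely diluted asymmetric Hebb network with unbiased patterns, keeping a non-negative cue localized with a constant threshold costs at least a factor $e$ in capacity, in every topology. This factor is sharp.

A threshold of period $k$ reduces the optimal factor to exactly $1/\rho_k$, and one pulse per period is enough. With sufficiently rare and deep pulses, the same learning rule supports bumps at every load at which it supports retrieval at all.

\begin{thebibliography}{99}
\bibitem{RT1} Y. Roudi and A. Treves, J. Stat. Mech. P07010 (2004); cond-mat/0407128.
\bibitem{RT2} Y. Roudi and A. Treves, Phys. Rev. E {\bf 73}, 061904 (2006); cond-mat/0505349.
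\bibitem{KK0} K. Koroutchev and E. Korutcheva, cond-mat/0503626.
\bibitem{KK} K. Koroutchev and E. Korutcheva, Phys. Rev. E {\bf 73}, 026107 (2006); cond-mat/0512448.
\bibitem{KK2} K. Koroutchev and E. Korutcheva, in {\em Artificial Neural Networks -- ICANN 2006}, Lect. Notes Comput. Sci. {\bf 4131}, 234 (2006).
\bibitem{HU} D. Horn and M. Usher, Phys. Rev. A {\bf 40}, 1036 (1989).
\bibitem{DB} D. R. C. Dominguez and D. Boll\'e, Phys. Rev. Lett. {\bf 80}, 2961 (1998); cond-mat/9801273.
\bibitem{DGZ} B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. {\bf 4}, 167 (1987).
\bibitem{CN} N. Crokidakis and F. D. Nobre, J. Phys.: Condens. Matter {\bf 20}, 145211 (2008).
\bibitem{Ah} A. Aharony, Phys. Rev. B {\bf 18}, 3318 (1978).
\bibitem{Singer} D. Singer, SIAM J. Appl. Math. {\bf 35}, 260 (1978).
\bibitem{MS} R. S. MacKay and J.-A. Sepulchre, Physica D {\bf 82}, 243 (1995).
\bibitem{Hutson} V. Hutson, Monatsh. Math. {\bf 98}, 267 (1984).
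\bibitem{Amann} H. Amann, SIAM Rev. {\bf 18}, 620 (1976), Sec.~11.
\end{thebibliography}

\end{document}
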